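# How long must a short run be? A doubly exponential lower bound for the non-convergent training of Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model trained with Markov chains of fixed length $k$ reproduces the moments of the data at time $k$, provided that the training has a fixed point. We determine how restrictive this proviso is for Boltzmann machines. We construct a dataset of $O(N)$ configurations of $N$ spins which these machines approximate arbitrarily well at equilibrium, but which no choice of couplings generates from noise to accuracy $c/N^2$ in less than doubly exponential time. Up to that time scale, the smallest attainable moment error is $1/\ln k$ in the worst case, within factors polynomial in $N$. With a pseudocount $\eta$, a fixed point always exists for $k\ge\exp(12N^2/\eta)$, and it can fail to exist for every $k\le\exp(c/(N^5\eta))$. The lower bounds are unconditional and allow couplings of any size.

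## 1. Introduction

Training an energy-based model requires averages over the model, which are usually estimated with Markov chains stopped long before equilibrium. An effective strategy is to restart the chains from noise at each update, run them for a fixed time $k$, and use the same run to generate samples (Nijkamp et al., 2019; Decelle et al., 2021). On small spin systems, an energy adjusted to a finite run can even outperform the true energy of the data (Banerjee et al., 2026).

Agoritsas et al. (2023) gave a general explanation of this strategy. At a fixed point of the training, the run of length $k$ matches the moments of the data, however slowly the chain mixes (their Theorem 3.1). Elsewhere, the moment error equals the residual gradient (their Theorem 3.2). For the Gaussian model they also found when a fixed point exists: along a mode of variance $\hat c$, it suffices that $k>(\hat c-\langle x^2\rangle_0)/2$. They extended the analysis to Boltzmann machines (BMs) at high temperature, and observed on Ising data that $k=1$ generates as well as $k=50$. One might therefore hope that every BM training problem has an approximate fixed point once $k$ is polynomial in the system size and the inverse accuracy.

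The obstructions known to us do not exclude this. Slow-mixing theorems (Levin et al., 2010; Sellke, 2025) concern a given energy, whereas short-run training is free to choose another. Computational hardness results (Bresler et al., 2014; Risteski & Vuong, 2026) limit efficient learners, but leave open whether good parameters exist. Maximum-entropy models can need exponentially large parameters (Straszak & Vishnoi, 2019; Franks & Reichenbach, 2021), but large parameters are compatible with fast generation. The closest analogues are due to Heinemann & Globerson (2011) and Pitkow et al. (2011), who found marginals that the Bethe approximation cannot match for any parameters. We know of no comparable result for Markov chains of superpolynomial length.

Here we show that the hope fails, and that for $k$ up to $\exp(3^{N/6-O(1)})$,

$$
\frac{c}{N^5\ln k}\;\le\;\sup_{\text{datasets}}\ \inf_{\text{parameters}}\ (\text{moment error at time }k)\;\le\;\frac{12N^2}{\ln k}.
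\tag{1}
$$

The upper bound is attained by machines that have equilibrated by time $k$. In the worst case, giving up convergence thus reduces the error by at most a polynomial factor in $N$. We first prove the upper bounds for generic datasets. We then construct a dataset for which every machine that stabilizes the patterns has a spurious state protected by an exponentially high barrier.

## 2. Preliminaries: Short-run training of Boltzmann machines

A configuration is a vector $z\in\{0,1\}^N$, which we identify with its set of active sites. Using $\pm1$ spins would change moment errors only by constant factors. The energy and the Gibbs measure are

$$
E_\theta(z)=\theta\cdot f(z)=\sum_i h_iz_i+\sum_{i<j}J_{ij}z_iz_j,\qquad p_\theta\propto e^{-E_\theta}.
$$

A heat-bath update picks a site uniformly and flips it with probability $1/(1+e^{\Delta E})$, where $\Delta E$ is the change in energy. Call its transition matrix $P$. Starting from the uniform distribution $p_0$, the distribution at time $k\ge1$ is

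$$
p(k)=P^{Nk}p_0\qquad\text{or}\qquad p(k)=e^{Nk(P-I)}p_0 .
$$

The first expression describes discrete time, with $Nk$ an integer. The second solves the master equation, and corresponds to a Poisson number of updates with mean $Nk$. All our results hold for both.

For a data distribution $p_{\mathcal D}$, short-run training follows the vector field $g(\theta)=\langle f\rangle_{p(k)}-\langle f\rangle_{p_{\mathcal D}}$. A *fixed point* is a zero of $g$. The *moment error* and its worst-case optimum are

$$
\mathcal E(\theta,k)=\|g(\theta)\|_\infty,\qquad \mathcal E^*(N,k)=\sup_{p_{\mathcal D}}\inf_\theta\mathcal E(\theta,k).
$$

If $p_{\mathcal D}$ lacks full support, even the exact likelihood may have no maximizer. The usual remedy is a *pseudocount* $\eta\in(0,1]$, which replaces the data by

$$
p^\eta_{\mathcal D}=(1-\eta)p_{\mathcal D}+\eta p_0
$$

and changes each moment by at most $\eta$. There is then a unique BM whose Gibbs measure has the moments of $p^\eta_{\mathcal D}$ (Wainwright & Jordan, 2008, Chapter 3).

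Throughout, $c>0$ and the constants in $O(\cdot)$ are absolute.

## 3. Generic datasets: Runs that are long enough

Write $\|\theta\|=\max E_\theta-\min E_\theta$. This is a norm, since $E_\theta$ has no constant term. We begin with a standard comparison estimate (Levin & Peres, 2017, Chapters 12–13).

**Lemma 3.1.** *If $\|\theta\|\le R$, $R\ge N$ and $k\ge e^{3R}$, then $\|p(k)-p_\theta\|_1\le e^{-R}$.*

*Proof.* At $\theta=0$ the generator $N(P-I)$ has spectral gap $1$. In general $e^{-R}\le 2^Np_\theta\le e^R$. The equilibrium flux through each edge is therefore at least $e^{-R}$ times its value at $\theta=0$, and variances are at most $e^R$ times theirs. Hence the gap is at least $e^{-2R}$. As an average of orthogonal projections, $P$ has no negative eigenvalues. In either time convention,

$$
\|p(k)-p_\theta\|_1\le(\min p_\theta)^{-1/2}\exp(-ke^{-2R})\le\exp(R-e^R)\le e^{-R}.\qquad\square
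$$

Singh & Vishnoi (2014) bounded maximum-entropy parameters using the distance of the moments from the boundary of their feasible set. Combining this idea with Brouwer's theorem gives exact fixed points at finite $k$.

**Theorem 3.2.** *For every dataset and every $\eta\in(0,1]$, short-run training on $p^\eta_{\mathcal D}$ has a fixed point whenever $k\ge\exp(12N^2/\eta)$. Consequently $\mathcal E^*(N,k)\le12N^2/\ln k$ for $k>1$.*

*Proof.* Set $R=4N^2/\eta$, take $\|\theta\|=R$, and let $V=E_\theta-\min E_\theta$. The entropy of $p_\theta$ is $\langle V\rangle_{p_\theta}+\ln\sum_ze^{-V(z)}$, so $\langle V\rangle_{p_\theta}\le N\ln2$. By Lemma 3.1,

$$
\langle V\rangle_{p(k)}\le N\ln2+Re^{-R}<2N.
$$

Next let $z^*$ maximize $V$, and choose distinct nonzero vectors $v_1,\dots,v_N\in\mathbb F_2^r$ with $2^r\le2N$. For uniform $u\in\mathbb F_2^r$, the bits $z_i^*+v_i\cdot u \pmod 2$ are unbiased and pairwise independent. They give $V$ the same mean as $p_0$ does, and they equal $z^*$ with probability at least $1/(2N)$. Thus

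$$
\langle V\rangle_{p^\eta_{\mathcal D}}\ge\eta R/(2N)=2N.
$$

The training field for $p^\eta_{\mathcal D}$ therefore satisfies $\theta\cdot g(\theta)<0$ whenever $\|\theta\|=R$. If $g$ had no zero in the ball $\|\theta\|\le R$, Brouwer's theorem would give a point with $\theta=Rg(\theta)/\|g(\theta)\|$. At that point $\|\theta\|=R$ and $\theta\cdot g(\theta)>0$, a contradiction.

For the last claim take $\eta=12N^2/\ln k$. The claim is trivial if this exceeds $1$. $\square$

For fixed $N$, the logarithmic rate eventually gives way to a power law.

**Theorem 3.3.** *Let $d=1+N(N+1)/2$ and $\gamma=1/(3d\cdot d!)$. Then $\mathcal E^*(N,k)\le3\cdot2^Nk^{-\gamma}$.*

The proof is in Appendix B. Since $1/\gamma=e^{O(N^2\ln N)}$, a lower bound of the form (1) can extend at most to doubly exponential times. We now show that it does.

## 4. A solvable hard dataset

We divide the sites into a *core* $S$ of fixed size and a *ladder* $U$, and write $z=(x,y)$ with $x\subseteq S$ and $y\subseteq U$. The ladder forces the couplings of each core spin to grow geometrically, as in the classical examples of threshold functions with large weights (Myhill & Kautz, 1961; Håstad, 1994). The core converts these couplings into a barrier around $x=\emptyset$.

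### 4.1. The patterns

The core uses an incidence geometry of the type introduced by Wenger (1991). Let $S=\mathbb F_{17}^3$, so that $|S|=4913$. For $t=(t_1,t_2,t_3)\in S$, define

$$
\pi_\ell(t)=t+\ell\,(1,t_1,t_1^2),\qquad \ell=0,\dots,14.
$$

These fifteen sites form the *block* of $t$. It consists of $t$ itself and four parts:

$$
A_t\ (\ell=1,2),\qquad B_t\ (\ell=3,4),\qquad G_t\ (\ell=5,\dots,8),\qquad H_t\ (\ell=9,\dots,14).
$$

With $t$ ranging over $S$, the core patterns are

$$
X^-=\{A_t\cup B_t\},\qquad X^+=\{A_t\cup B_t\cup\{t\}\},
$$

$$
X^*=\{A_t\cup G_t,\ \ B_t\cup G_t,\ \ H_t,\ \ H_t\cup G_t\cup\{t\}\}.
$$

Fix $n\ge3$ and $N\ge4913+6n$, and put $W=3^n$. The ladder has sites $a_{i,r}$ and $b_{i,r}$ for $1\le i\le n$ and $1\le r\le3$, together with $N-4913-6n$ spare sites. Set $L_0=\emptyset$ and $L_i=\{b_{i,1},b_{i,2},b_{i,3}\}$. Each ladder site has its own pattern:

$$
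y(a_{i,r})=\{a_{i,r}\}\cup L_{i-1},\qquad y(b_{i,r})=\{a_{i,r},b_{i,r}\},\qquad y(j)=\{j\}\ \text{ for spare } j.
$$

Let $Y^-$ consist of the patterns of the $a$-sites and of the spare sites. Let $Y^+$ consist of $\emptyset$ and the patterns of the $b$-sites. The distribution $p_{\mathcal D}$ is uniform on

$$
\mathcal D=(X^-\times Y^-)\ \cup\ (X^+\times Y^+)\ \cup\ (X^*\times\{L_n\}).
\tag{2}
$$

This set has $|S|(|U|+5)\le4913N$ elements.

In general a machine can match the moments of a dataset while generating entirely different configurations. For this dataset it cannot.

**Lemma 4.1.** *If a distribution $\nu$ on $\{0,1\}^N$ satisfies $\|\langle f\rangle_\nu-\langle f\rangle_{p_{\mathcal D}}\|_\infty\le\varepsilon$, then $\|\nu-p_{\mathcal D}\|_1=O(N^3W\varepsilon)$.*

The proof is in Appendix A. In particular, the Gibbs measure with the moments of $p^\eta_{\mathcal D}$ tends to $p_{\mathcal D}$ as $\eta\to0$. At equilibrium, BMs represent this dataset to any accuracy.

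### 4.2. Exact results for the energy barrier

**Lemma 4.2.** *Suppose that flipping any core spin in any configuration of $\mathcal D$ raises $E_\theta$ by at least $\beta>0$. Then, for every $y\subseteq U$, flipping any core spin in $(\emptyset,y)$ raises $E_\theta$ by at least $W\beta$.*

*Proof.* Fix $t\in S$. The decrease in energy on activating $t$ has the form

$$
F(x,y)=\varphi+\omega(x)+\omega(y),
$$

where $\omega$ is additive over sites and $\omega(t)=0$. By assumption, $F\ge\beta$ at data points containing $t$, and $F\le-\beta$ at the others.

Put $T=\varphi+\omega(A_t)+\omega(B_t)$ and $\sigma_i=\omega(L_i)$. The first two families in (2) give

$$
T\ge\beta,\qquad T+\omega(j)\le-\beta\quad(j\text{ spare}),
$$

$$
T+\omega(a_{i,r})+\sigma_{i-1}\le-\beta,\qquad T+\omega(a_{i,r})+\omega(b_{i,r})\ge\beta.
$$

Subtracting the last two inequalities yields $\omega(b_{i,r})\ge\sigma_{i-1}+2\beta$. Since $\sigma_0=0$, we obtain $\sigma_1\ge6\beta$ and $\sigma_i\ge3\sigma_{i-1}$, so that $\sigma_n\ge2W\beta$. The same inequalities show that the $b$-sites have positive weight and all other ladder sites have negative weight. Therefore

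$$
\omega(y)\le\sigma_1+\dots+\sigma_n\le\tfrac32\sigma_n\qquad\text{for every }y\subseteq U.
\tag{3}
$$

Now use the third family in (2). Comparing $H_t$ with $H_t\cup G_t\cup\{t\}$ gives $\omega(G_t)>0$. The patterns $A_t\cup G_t$ and $B_t\cup G_t$ then give

$$
\varphi+\sigma_n+\omega(A_t)<0,\qquad \varphi+\sigma_n+\omega(B_t)<0.
$$

Adding these, we find $\varphi<-2\sigma_n-T<-2\sigma_n$. Together with (3), this gives $F(\emptyset,y)\le-\sigma_n/2\le-W\beta$. $\square$

### 4.3. Exact results for the sampling time

It remains to show that an accurate run must stabilize the patterns, even when it is far from equilibrium.

**Theorem 4.3.** *There is an absolute constant $c\in(0,1)$ such that, for the dataset (2), every $\theta$ and every $k\ge1$,*

$$
\|p(k)-p_{\mathcal D}\|_1\ge\frac{c}{N^2\,k^{1/W}},\qquad\quad \mathcal E(\theta,k)\ge\frac{c}{N^5\,W\,k^{1/W}}.
$$

*Proof.* The second bound follows from the first and Lemma 4.1. For the first we need two properties of $\mathcal D$. Call two configurations *neighbors* if they differ at one site.

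(a) No two data points are neighbors. If they have the same $x$, their ladder sizes both lie in $\{0,2\}$, in $\{1,4\}$ or in $\{3\}$. If they have the same $y$, their core sizes both lie in $\{4\}$, in $\{5\}$ or in $\{6,11\}$. In no case do the sizes differ by one.

(b) Every neighbor $z'$ of a data point has a neighbor outside $\mathcal D$. Indeed, the core of $z'$ has at most twelve sites, at least three of which lie in one block. Activate a further core site outside that block. Distinct blocks share at most one site (Appendix A.1), so the new core lies in no block.

Let $\delta=\|p(k)-p_{\mathcal D}\|_1$ and $\beta=1+(\ln k)/W$. If $\delta>e^{-\beta}/(8N|\mathcal D|)$ we are done, so assume

$$
\delta\le\frac{e^{-\beta}}{8N|\mathcal D|}.
\tag{4}
$$

Isolating the last update, write $p(k)=P\rho+\alpha p_0$ with $\rho$ a nonnegative measure. Here $\alpha=0$ in discrete time and $\alpha=e^{-Nk}$ in continuous time.

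Fix $z\in\mathcal D$. By (a) and (b), each neighbor $z'$ of $z$ has a site whose update leaves the chain outside $\mathcal D$, whatever the outcome. Since $p(k)$ has mass at most $\delta$ outside $\mathcal D$,

$$
\frac1N\sum_{z'\text{ neighbor of }z}\rho(z')\le\delta.
$$

The left side also bounds the mass that enters $z$ in the last update. Hence

$$
\frac1{|\mathcal D|}-\delta\le p(k)(z)\le\rho(z)+\delta+e^{-N}.
$$

Both $\delta$ and $e^{-N}$ are at most $1/(4|\mathcal D|)$, so $\rho(z)\ge1/(4|\mathcal D|)$.

Let $w$ be the probability that a given core spin flips when it is updated in $z$. By (a), $\rho(z)w/N\le\delta$, and (4) then gives $w\le e^{-\beta}/2$. Since $w\ge\frac12\min(1,e^{-\Delta E})$, the flip raises the energy by at least $\beta$.

Lemma 4.2 now applies, with $W\beta=W+\ln k$. While the core is empty, each update activates a core spin with probability at most $|S|e^{-W}/(Nk)$, regardless of the ladder. The mean number of updates is $Nk$. A run that starts with an empty core therefore keeps it with probability at least $1-|S|e^{-W}\ge1/2$, as $W\ge27$.

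No data point has an empty core, so $\delta\ge\frac12p_0(x=\emptyset)$. In all cases,

$$
\delta\ge\min\left\{\tfrac12\,p_0(x=\emptyset),\ \frac{1}{8e|S|N^2k^{1/W}}\right\}.
\tag{5}
$$

Since $p_0(x=\emptyset)=2^{-4913}$ is a constant, the theorem follows. $\square$

For $k\le e^W$ the factor $k^{1/W}$ is at most $e$. With $W$ as large as possible, the generated distribution thus stays at distance $\Omega(N^{-2})$ from the data for a doubly exponential time, whatever the couplings.

**Corollary 4.4.** *Let $N\ge4931$ and $W_{\max}=3^{\lfloor(N-4913)/6\rfloor}$.*

*(i) The bounds (1) hold whenever $1\le\ln k\le W_{\max}$.*

*(ii) Let $W$ be a power of $3$ in $[27,W_{\max}]$, and let $\eta=c/(3N^5W)$ with $c$ as in Theorem 4.3. Short-run training on $p^\eta_{\mathcal D}$ has no fixed point for any*

$$
1\le k\le e^W=\exp\!\big(c/(3N^5\eta)\big).
$$

*The same holds when the training distribution is the Gibbs measure of a suitable BM.*

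*Proof.* For (i), take the smallest admissible $W\ge\ln k$. Then $W\le27\ln k$, and Theorems 4.3 and 3.2 give the two bounds, after adjusting $c$.

For (ii), a fixed point would have moment error at most $\eta$ with respect to $p_{\mathcal D}$. Theorem 4.3 requires an error of at least $3\eta/e>\eta$. Finally, the training field depends on the data only through their moments, so we may replace $p^\eta_{\mathcal D}$ by the Gibbs measure with the same moments. $\square$

The fixed point can thus be absent for doubly exponential times even when the model is correctly specified and the likelihood has a unique finite maximizer.

## 5. Conclusions

The moment-matching theorems of Agoritsas et al. (2023) cannot be made unconditional for runs of practical length. For BMs, the worst-case analogue of their Gaussian threshold is exponential in $1/\eta$, up to polynomial factors of $N$ in the exponent, and it can be doubly exponential in $N$. Since the lower bounds hold for all parameters, changing the loss or the optimizer does not avoid them. Appendix C extends them to Metropolis updates, asymmetric couplings and other initializations.

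These are worst-case results, and the constant $c$ in our construction is astronomically small. They are compatible with the observed success of short runs, and show that a proof of that success must use properties of the data. They do not cover hidden units, fixed-order sweeps, time-dependent couplings or chains started at data points. The exact power of $N$ in (1) remains open.

## A. Proof of Lemma 4.1

Write $X^\pm=X^-\cup X^+$ and $Y^\pm=Y^-\cup Y^+$, and set $X=X^\pm\cup X^*$ and $Y=Y^\pm\cup\{L_n\}$. Quantities that depend only on the core are absolute constants. The *size* of a polynomial is the sum of the absolute values of its coefficients.

### A.1. Geometry of the core

*Distinct blocks share at most one site.* The block of $t$ lies on a line with direction $(1,t_1,t_1^2)$. The direction determines $t_1$, and $t$ is the point of the line with that first coordinate. Distinct blocks therefore lie on distinct lines.

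*If every two sites of $x$ share a block, then $x$ lies in one block.* Three sites that share blocks pairwise but not jointly would form a triangle. Its sides would have three distinct coplanar directions of the form $(1,u,u^2)$, which the Vandermonde determinant excludes. So every site of $x$ lies in the unique block through any two fixed sites of $x$.

*Each of $X^-$ and $X^+$ is linearly independent in $\mathbb R^S$.* The maps $\pi_\ell$ belong to the group of permutations

$$
(t_1,t_2,t_3)\mapsto(t_1+u,\ t_2+\psi(t_1),\ t_3+\chi(t_1)),
$$

where $u\in\mathbb F_{17}$ and the functions $\psi,\chi$ are arbitrary. This group has order $17^{35}$. By Sylow's theorem, its permutation matrices are simultaneously conjugate over $\mathbb F_{17}$ to upper triangular matrices with unit diagonal. A sum of four or five of them thus has nonzero determinant modulo $17$. The patterns of $X^-$ and $X^+$ are the columns of such sums.

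### A.2. Concentration on $X\times Y$

For five binary variables, define

$$
q=4(A+B+G-2)^2+2\tau(4-2A-2B-G)+H(24A+24B+13G-7\tau-16).
$$

When $H=0$, its values are as follows.

| Active among $A,B,G$ | none | $A$ or $B$ | $G$ | $AB$ | $AG$ or $BG$ | $ABG$ |
|---|---|---|---|---|---|---|
| $\tau=0$ | 16 | 4 | 4 | 0 | 0 | 4 |
| $\tau=1$ | 24 | 8 | 10 | 0 | 2 | 2 |

When $H=1$ and $A=B=0$, we have $q=|G-\tau|$. When $H=1$ and $A+B\ge1$, we have $q\ge1$. Thus $q\ge0$, and its six zeros correspond to the six patterns of a block.

On the block of $t$, evaluate the multilinear extension of $q$ at $\tau=x_t$ and at the fractions $\alpha_I$ of active sites in the parts $I=A_t,B_t,G_t,H_t$. The result is a nonnegative quadratic polynomial. It equals $16$ at $\emptyset$, equals $24$ at $\{t\}$, and is less than $16$ at every other singleton.

Add $\sum_I\kappa_I\alpha_I(1-\alpha_I)$, choosing the $\kappa_I>0$ so that all singletons have value $24$. We obtain

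$$
16+8\sum_sx_s+\sum_{\{s,s'\}}J^t_{ss'}x_sx_{s'},
$$

with sums over the sites and pairs of the block. This polynomial is nonnegative and vanishes exactly on the six patterns. Since no pair lies in two blocks, all these polynomials are restrictions of a single quadratic polynomial $Q_X$ on $\{0,1\}^S$.

For the ladder, let $a_{i,r}$ and $b_{i,r}$ also denote the spin values, and put $\lambda_i=\sum_rb_{i,r}$. Define

$$
Q_Y=\sum_{i=1}^n\lambda_i-\binom{\lambda_n}{2}-\sum_ra_{1,r}b_{1,r}+\sum_{i\ge2,\,r}a_{i,r}\Big(1-\tfrac43\lambda_{i-1}-2b_{i,r}\Big).
$$

No member of $Y$ contains two $a$-sites, or $b$-sites from different layers. Hence, if every two sites of $y$ occur together in some member of $Y$, then $y$ is one of the following.

| $y$ | $Q_Y(y)$ |
|---|---|
| $\lambda$ sites of $L_i$, with $i<n$ | $\lambda$ |
| $\lambda$ sites of $L_n$ | $\lambda(3-\lambda)/2$ |
| $a_{i,r}$ and $\lambda$ sites of $L_{i-1}$, with $i\ge2$ | $1-\lambda/3$ |
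| $\{a_{1,r}\}$, $\{a_{i,r},b_{i,r}\}$, or one spare site | $0$ |

On these sets $Q_Y$ vanishes exactly on $Y$, and is at least $1/3$ otherwise.

With $\nu$-probability at least $1-N^2\varepsilon$, no pair of sites with zero data moment is active. On this event $Q_X+Q_Y$ vanishes on $X\times Y$ and is bounded below by a positive constant elsewhere. This polynomial has size $O(n)$ and mean zero under $p_{\mathcal D}$. Its mean under $\nu$ is therefore $O(n\varepsilon)$, and the complementary event contributes $O(nN^2\varepsilon)$ to that mean. It follows that

$$
\nu\big((X\times Y)^c\big)=O(\xi),\qquad \xi=nN^2\varepsilon.
$$

Put $\Delta=\nu-p_{\mathcal D}$. For any function $\Phi$ that agrees on $X\times Y$ with a quadratic polynomial of size $O(1)$, we conclude that

$$
\sum_{X\times Y}\Delta\,\Phi=O(\xi).
\tag{6}
$$

### A.3. The patterns in $X^*$

Within the block of $t$, let $[II']$ be the product of two distinct spins taken from the parts $I$ and $I'$, treating $\{t\}$ as a part. This product vanishes on the patterns of other blocks. On $X$, the indicators of the six patterns of the block are

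$$
[AB]-[At],\quad[At],\quad[AG],\quad[BG],\quad[HH]-[Ht],\quad[Ht].
$$

Thus (6) applies to every bounded function of $x$. With $m=|x|-5$, it also applies to

$$
\Phi=3\max(m,0)-m\lambda_n+b_{n,1}b_{n,2}-\mathbf 1[x\in X^*].
$$

We have $m\ge1$ on $X^*$, $m\le0$ on $X^\pm$, and $\lambda_n\le1$ on $Y^\pm$. Hence:

- on $X^*\times\{L_n\}$, $\Phi=0$;
- on $X^*\times Y^\pm$, $\Phi\ge2m-1\ge1$;
- on $X^\pm\times\{L_n\}$, $\Phi=1-3m\ge1$;
- on $\Omega=X^\pm\times Y^\pm$, $\Phi=-m\lambda_n\ge0$, with equality at the data points.

By (6), the second and third sets have $\nu$-mass $O(\xi)$. Applying (6) to the indicator of each $x\in X^*$ then gives $\Delta(x,L_n)=O(\xi)$. Therefore

$$
\sum_{\Omega^c}|\Delta|=O(\xi),
\tag{7}
$$

and $\sum_\Omega\Delta\,\Phi=O(\xi)$ for every monomial $\Phi$ of degree at most two.

### A.4. The remaining patterns

For $y\in Y^\pm$, define

$$
v(y)=\sum_{x\in X^\pm}\Delta(x,y)\,(1,x)\in\mathbb R^{1+|S|}.
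$$

The monomials $y_j$ and $x_sy_j$ show that $\|\sum_{y\ni j}v(y)\|_1=O(\xi)$ for each $j\in U$. Explicitly, $v(y(j))=O(\xi)$ for spare $j$, and

$$
v(y(a_{i,r}))+v(y(b_{i,r}))=O(\xi),\qquad v(y(b_{i,r}))+\sum_{r'=1}^3v(y(a_{i+1,r'}))=O(\xi),
$$

where the last sum is absent for $i=n$. Solving from $i=n$ downward shows that the vectors of layer $i$ are $O(3^{n-i}\xi)$. The monomials $1$ and $x_s$ give $\sum_yv(y)=O(\xi)$, which controls $v(\emptyset)$. Altogether,

$$
\sum_{y\in Y^\pm}\|v(y)\|_1=O\big((W+N)\xi\big).
\tag{8}
$$

Fix $y\in Y^-$. For $x\in X^+$ we have $\Delta(x,y)=\nu(x,y)\ge0$. The affine function $|x|-4$ equals $1$ on $X^+$ and $0$ on $X^-$, so

$$
\sum_{x\in X^+}|\Delta(x,y)|=O(\|v(y)\|_1).
$$

Subtracting these terms from $v(y)$ and using the linear independence of $X^-$ gives the same bound for $\sum_{x\in X^-}|\Delta(x,y)|$. For $y\in Y^+$, exchange the two families and use $5-|x|$.

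Combining these bounds with (7) and (8), we find $\|\Delta\|_1=O((W+N)nN^2\varepsilon)$. Since $n\le\min(N,W)$, this is $O(N^3W\varepsilon)$. $\square$

## B. Proof of Theorem 3.3

We replace the maximum-entropy parameters by smaller ones, in the spirit of Straszak & Vishnoi (2019). Set $\varepsilon=2^Nk^{-\gamma}$, which we may assume is less than $1$, and let $\Lambda=\ln(2^N/\varepsilon)$. Write the Gibbs measure with the moments of $p^\varepsilon_{\mathcal D}$ as $e^{-V}$, where $V\ge0$ is quadratic and includes a constant term.

Consider the polyhedron of multilinear quadratic polynomials $V'$ satisfying

$$
V'(z)=V(z)\ \text{ if }V(z)\le\Lambda,\qquad V'(z)\ge\Lambda\ \text{ otherwise}.
$$

It contains $V$ and contains no line, so it has a vertex $V'$. The $d$ coefficients of $V'$ solve a nonsingular linear system with a $0/1$ matrix and right-hand sides in $[0,\Lambda]$. By Cramer's rule, each has absolute value at most $d!\,\Lambda$. The corresponding parameters satisfy $\|\theta\|\le R$, where $R=d\cdot d!\,\Lambda\ge N$.

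Moreover, $\|e^{-V'}-e^{-V}\|_1\le2^Ne^{-\Lambda}=\varepsilon$, so normalization gives $\|p_\theta-e^{-V}\|_1\le2\varepsilon$. Since $k=e^{3R}$, Lemma 3.1 gives $\|p(k)-p_\theta\|_1\le\varepsilon$. The moments of two distributions differ by at most half their $\ell_1$ distance. Adding the pseudocount error, we obtain $\mathcal E(\theta,k)\le3\varepsilon$. $\square$

## C. Extension to other samplers and initializations

*Update rules.* The proof of Theorem 4.3 uses only that the flip probability lies between $\frac12\min(1,e^{-\Delta E})$ and $\min(1,e^{-\Delta E})$. It therefore covers Metropolis updates.

*Asymmetric couplings.* Lemma 4.2 treats the local field of each core spin separately and never uses $J_{ij}=J_{ji}$. The theorem therefore holds for asymmetric kinetic Ising models, with $\Delta E$ defined through the local field of the updated spin.

*Arbitrary fixed initialization.* Inequality (5) holds for every initial distribution $p_0$. If $p_0$ is chosen before the dataset, some core configuration $x_0$ has probability at least $2^{-4913}$. Apply the substitution $z_s\mapsto1-z_s$ for $s\in x_0$ to the dataset. This substitution preserves the model class and the dynamics, and changes moment errors by a factor of at most $3$. Theorem 4.3 thus holds for the transformed dataset, with $c/3$ in place of $c$.

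*Independent spins with the means of the data.* Each $\pi_\ell$ is a bijection, so all core spins have the same mean under $p_{\mathcal D}$, and this mean is at most $11/4913$. For this initialization $p_0(x=\emptyset)\ge e^{-12}$, and (5) again gives the theorem.
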